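# Non-parametric estimation of the diffusion coefficient under arbitrarily dependent noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stationary scalar diffusion with unknown Lipschitz coefficients $b$ and $\sigma$ is observed at a fixed step $\delta$ through $Y_k=X_{k\delta}+\varepsilon_k$. The noise is independent of the signal, but its law is unknown and its dependence in time is unrestricted, so it cannot be averaged out. We prove that $b$ and $\sigma$ are identified, up to a translation, as soon as $\mathbb E\exp(c\varepsilon_k^2)<\infty$ for every $c$. No single value of $c$ suffices. Unless the signal is an Ornstein–Uhlenbeck process, the noise may also have Gaussian, infinitely divisible, linear and finitely dependent components, and any number of superposed diffusions can be identified from their sum. The main tool is that the Laplace functional of every such signal is prime and that its zeros determine the signal. We deduce a consistent penalised estimator which fits no model to the noise. In smooth parametric submodels and for mixing noise, the same contrast gives a quadratic risk of order $1/n$ on a dense open set of parameters.

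**Keywords**: blind deconvolution; dependent noise; diffusion coefficient; entire functions; identifiability; non-parametric estimation.

**Subject Classification:** primary 62M05, secondary 62G05, 60E10

## 1 Introduction

Let $(X_t)_{t\ge0}$ be the stationary solution of

$$dX_t=b(X_t)dt+\sigma(X_t)dW_t, \tag{1}$$

with $b$ and $\sigma$ unknown. For a fixed step $\delta>0$, the data are

$$Y_k=X_{k\delta}+\varepsilon_k,\qquad k=0,\dots,n-1, \tag{2}$$

where the sequence $\varepsilon$ is independent of $X$. We ask what has to be known about $\varepsilon$ in order to recover $\sigma$.

Schmisser (2012) estimates $\sigma^2$ when the errors are i.i.d. and $\delta\to0$, after reducing the noise by local means. High-frequency methods extend to dependent errors which decorrelate faster than the signal (Aït-Sahalia *et al.*, 2011; Jacod *et al.*, 2017) or which are rougher than the signal (Chong *et al.*, 2021). Scholz *et al.* (2015) assume an Ornstein–Uhlenbeck noise. At a fixed step, Gassiat and Rousseau (2016) and Gassiat *et al.* (2020) identify a Markov chain under i.i.d. noise of unknown law; see also Hälvä *et al.* (2021) and Gassiat *et al.* (2022). These last results are the closest to ours. They rely on the noise having independent coordinates or blocks, so that the dependence between the blocks can be attributed to the signal.

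We show that no assumption on the dependence of the noise is needed when its tails are lighter than every Gaussian tail. Any bounded sequence is allowed, however large, slow or non-stationary. The tail condition is sharp. It does not act through a comparison of tails, which could not separate two diffusions whose coefficients agree outside a compact set.

The starting point is the equation

$$\mathbb E\,e^{\sum w_kY_k}=\mathbb E\,e^{\sum w_kX_{k\delta}}\cdot\mathbb E\,e^{\sum w_k\varepsilon_k},\qquad w_k\in\mathbb C .$$

Each zero of the signal factor gives a moment condition which holds whatever the noise. The idea of separating the factors of a convolution by the components of a zero set is due to Lane and Bates (1987), for compactly supported images, where irreducibility is a generic property. Zeros of entire functions are also used in the papers of Gassiat and co-authors. Here three facts are proved for *every* diffusion other than the Ornstein–Uhlenbeck process. Its zero set, taken over all lengths of $w$, is irreducible and has multiplicity one. This set determines $b$ and $\sigma$. Finally, no light-tailed noise can reproduce it. As in Gobet *et al.* (2004), the fixed step is handled through the spectral decomposition of the transition operator.

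Section 2 gives the assumptions. Section 3 contains the identification results and Section 4 the estimators. Section 5 and the Appendix are devoted to the proofs.

## 2 Model and assumptions

### 2.1 Assumptions

**Assumption 1.** *The functions $b$ and $\sigma$ are Lipschitz on $\mathbb R$, and $0<\sigma_1\le\sigma\le\sigma_0$.*

**Assumption 2.** *For some $r>0$ and $\alpha>1$, $xb(x)\le-r|x|^\alpha$ when $|x|$ is large.*

**Assumption 3.** *$X_0$ has the invariant density $\pi\propto\sigma^{-2}\exp\left(2\int_0^x b/\sigma^2\right)$.*

These are the conditions of Schmisser (2012) on the signal, except that $\alpha=1$ is left out. From now on, a *diffusion* is a solution of (1) satisfying them. It is *nonlinear* unless $b$ is affine and $\sigma$ is constant. Two diffusions are *equivalent* if one has the law of the other plus a constant, that is, if their coefficients differ by a common translation. This indeterminacy disappears when the noise is centred.

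A sequence $Z$ *has exponential moments* if $\mathbb Ee^{c|Z_k|}<\infty$ for all $c$ and $k$. We use two classes of noise. Neither requires stationarity.

**Assumption 4.** *For all $c>0$ and all $k$, $\mathbb E\exp(c\varepsilon_k^2)<\infty$.*

**Assumption 5.** *The noise is a finite sum of independent sequences $Z$, each of one of the following types.*

**(a)** *$Z$ satisfies Assumption 4.*

**(b)** *$Z$ has exponential moments and infinitely divisible finite-dimensional laws.*

**(c)** *$Z$ has exponential moments and $Z_k=\sum_j a_{kj}\eta_j$ in $L^1$, with independent centred $\eta_j$ and real $a_{kj}$.*

**(d)** *$Z$ is $q$-dependent for some $q$.*

Type (b) contains all Gaussian sequences. Type (d) contains all i.i.d. sequences, with no moment condition.

### 2.2 Laplace functionals

A *word* of length $N$ is a vector $w=(w_0,\dots,w_{N-1})\in\mathbb C^N$. We embed $\mathbb C^N$ in $\mathbb C^{N+1}$ by appending a zero. Let $\mathscr O$ be the ring of functions on $\bigcup_N\mathbb C^N$ which are entire on each $\mathbb C^N$. It is an integral domain, and its units are the functions without zeros. A nonzero non-unit is *prime* if, whenever it divides a product, it divides one of the factors.

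A sequence $Z$ with exponential moments has the Laplace functional

$$\Lambda_Z(w)=\mathbb E\exp\Big(\sum_k w_kZ_k\Big),\qquad\Lambda_Z\in\mathscr O.$$

For a diffusion with coefficients $\theta=(b,\sigma)$, the functional of $(X_{k\delta})$ is written $\Lambda_X$ or $\Lambda_\theta$. A zero is *simple* if the gradient at that point is nonzero in some $\mathbb C^N$.

### 2.3 Parameter spaces

For an integer $m\ge1$, let $S_m$ be the set of pairs $\theta=(b,\sigma)$ such that:

- $b$ and $\sigma$ are $m$-Lipschitz, and $1/m\le\sigma\le m$;
- $xb(x)\le-|x|^{1+1/m}/m$ for $|x|\ge m$, and $\int x\pi(x)dx=0$;
- the uniform distance on $[-m,m]$ from $\theta$ to the pairs (affine, constant) is at least $1/m$.

These sets increase with $m$ and exhaust the centred nonlinear diffusions. They are compact for locally uniform convergence, by the Arzelà–Ascoli theorem. On $S_m$, the law of $X$ is weakly continuous in $\theta$ and $\pi(x)\le C\exp(-c|x|^{1+1/m})$ uniformly. Hence $\theta\mapsto\Lambda_\theta$ is continuous on $S_m$, for locally uniform convergence on each $\mathbb C^N$.

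## 3 Identification

### 3.1 Zeros of the Laplace functional

**Theorem 1.** *Let $X$ be a nonlinear diffusion and $\delta>0$.*

**(i)** *$\Lambda_X$ is prime in $\mathscr O$. It divides every element of $\mathscr O$ which vanishes at its simple zeros.*

**(ii)** *If $X'$ is a diffusion and $\Lambda_X$ divides $\Lambda_{X'}$, then $X$ and $X'$ are equivalent.*

**(iii)** *If $\varepsilon$ satisfies Assumption 5 and has exponential moments, then $\Lambda_X$ does not divide $\Lambda_\varepsilon$.*

*Remark 1.* This is not a general property of reversible Markov chains. The sum of two independent copies of a stationary two-state chain is such a chain, and its functional is a square.

### 3.2 Noise with arbitrary dependence

**Theorem 2.** *Let $(X,\varepsilon)$ and $(X',\varepsilon')$ be two instances of model (2) satisfying Assumptions 1–4. If they give the same law to $(Y_k)_{k\ge0}$, then $X$ and $X'$ are equivalent.*

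*Remark 2.* The theorem fails if Assumption 4 is required for only one value of $c$, however large. Take two independent, inequivalent diffusions with $\alpha=2$. After multiplication by a small constant, both satisfy $\mathbb E\exp(cX_0^2)<\infty$. In their sum, either one can be called the noise.

### 3.3 Without Assumption 4

**Theorem 3.** *Let $Y_k=X^1_{k\delta}+\dots+X^J_{k\delta}+\varepsilon_k$, where $J\ge0$, the summands are independent, the $X^j$ are nonlinear diffusions and $\varepsilon$ satisfies Assumption 5. Then the law of $(Y_k)_{k\geq0}$ determines $J$, and it determines the laws of $X^1,\dots,X^J$ up to order and equivalence.*

The $X^j$ may have equal laws. The Ornstein–Uhlenbeck process has to be excluded, since it is itself a noise of type (b).

Outside Assumption 5, the ambiguity of Remark 2 remains discrete.

**Corollary 1.** *In model (2), let $\varepsilon$ be any noise with exponential moments. Then each $S_m$ contains only finitely many $\theta$ such that $\Lambda_\theta$ divides $\Lambda_Y$.*

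## 4 Estimation

### 4.1 Notations

**Assumption 6.** *The signal is a centred nonlinear diffusion with coefficients $\theta_0$. The noise is stationary and ergodic, has exponential moments, and satisfies Assumption 5.*

Centring only moves the mean of $X$ into the noise. If the noise is known to be centred, this mean is estimated by the average of the data.

For $w\in\mathbb C^N$, set

$$\hat\Lambda_n(w)=\frac1n\sum_{k=0}^{n-N}\exp\Big(\sum_{j=0}^{N-1}w_jY_{k+j}\Big).$$

With $B_N=\{w\in\mathbb C^N:\max_j|w_j|<N\}$, consider the contrast

$$\gamma_n(\theta)=\sum_{N\ge1}\min\Big(2^{-N},\ e^{-2^N}\sup\big\{|\hat\Lambda_n(w)|:\ w\in B_N,\ \Lambda_\theta(w)=0\big\}\Big). \tag{3}$$

Empty sums and suprema are zero. By Hurwitz's theorem, $\gamma_n$ is lower semicontinuous on $S_m$. For non-empty $S_m$, let $\hat\theta_m=(\hat b_m,\hat\sigma_m)$ be a measurable minimiser. We then select

$$\hat m=\arg\min_m\big\{\gamma_n(\hat\theta_m)+pen(m)\big\},\qquad pen(m)=\frac{m\ln n}{\sqrt n}.$$

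### 4.2 Estimation with fixed $m$ and adaptive estimation

**Assumption 7.** *The strong mixing coefficients of the noise satisfy $\sum_k\alpha_\varepsilon(k)^{1/2}<\infty$, and $\mathbb E\exp(|\varepsilon_0|^\kappa)<\infty$ for some $\kappa>1$.*

**Theorem 4.** *Under Assumption 6, let $m_0$ be the first index such that $\theta_0\in S_{m_0}$. For every $m\ge m_0$, almost surely, $\hat\theta_m\to\theta_0$ uniformly on compact sets. If Assumption 7 also holds, then $\mathbb P(\hat m=m_0)\to1$, so that $\hat\theta_{\hat m}$ is consistent.*

### 4.3 Convergence rate

Let $\Theta\subset\mathbb R^\ell$ be compact, with interior $\Theta^\circ$, and let it parametrise a subset of some $S_m$ continuously and injectively. Assume that $(\vartheta,w)\mapsto\Lambda_\vartheta(w)$ is $C^1$ on each $\Theta^\circ\times\mathbb C^N$. Let $\hat\vartheta$ minimise $\gamma_n$ over $\Theta$.

**Theorem 5.** *There is a dense open subset $\Theta^*$ of $\Theta^\circ$, which does not depend on the noise, with the following property. Under Assumptions 6 and 7, if the true value $\vartheta_0$ lies in $\Theta^*$, then*

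$$\mathbb E|\hat\vartheta-\vartheta_0|^2\le C/n,$$

*where $C$ does not depend on $n$.*

No non-parametric rate is claimed, and the numerical minimisation of (3) is not studied here.

## 5 Proofs

### 5.1 Preliminary results

Write $a=\sigma^2$, $L=\frac12a\partial^2+b\partial$, $P=e^{\delta L}$ and $\Lambda=\Lambda_X$. The norm of $L^2(\pi)$ is $\|\cdot\|$. Recall that $X$ is reversible. The first lemma is proved in the Appendix.

**Lemma 1.**

**(i)** *$L^2(\pi)$ has an orthonormal basis of real functions $e_0=1,e_1,\dots$ with $Le_k=-\lambda_ke_k$ and $0=\lambda_0<\lambda_1<\dots\to\infty$. Each $e_k$ has finitely many zeros and belongs to $L^s(\pi)$ for all $s<\infty$. Moreover,*

$$\tfrac12a\pi\,(e_je_k'-e_j'e_k)(x)=(\lambda_k-\lambda_j)\int_x^\infty e_je_k\,d\pi. \tag{4}$$

**(ii)** *Each minor of the infinite matrix $M_{jk}(v)=\int e_je_ke^{vx}d\pi$ is nonzero for all large enough real $v$.*

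Set $\mu_k=e^{-\lambda_k\delta}$. For a word $w$ of length $N$, define

$$\phi_w(x)=\mathbb E\big(e^{\sum w_jX_{j\delta}}\,\big|\,X_{(N-1)\delta}=x\big),\qquad c_k(w)=\int\phi_we_k\,d\pi,\qquad r_k=c_k/\Lambda.$$

Thus $c_0=\Lambda$, and $w\mapsto\phi_w\in L^2(\pi)$ is entire. Since $\phi_{(w,v)}=e^{vx}P\phi_w$ and $P$ is injective, $\phi_w$ is never the zero function. No $r_k$ is identically zero, because $r_k(v)=M_{0k}(v)/M_{00}(v)$ for a one-letter word $v$.

Let $g|_tf$ be the word made of $g$, then $t-1$ zeros, then $f$ *written backwards*. Reversibility and the Markov property give

$$\Lambda(g|_tf)=\sum_k\mu_k^tc_k(g)c_k(f),\qquad c_k(g|_tv)=\sum_l\mu_l^tc_l(g)M_{kl}(v). \tag{5}$$

In both series, the remainder after the index $j$ is $O(\mu_{j+1}^t)$, locally uniformly, by the Cauchy–Schwarz inequality.

A *disc* is an affine map $p:\mathbb C\to\mathbb C^N$, together with an open disc $D\subset\mathbb C$, such that $\Lambda\circ p$ vanishes at exactly one point of $\bar D$ and this point lies in $D$. Its multiplicity $d$ is the *order* of the disc. When a disc is given, we translate the variable so that this point is $z=0$.

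Let $\Omega_{N'}$ be the connected component of $0$ in the open set

$$\{h\in\mathbb C^{N'}:\ \Lambda(p(z),h)\ne0\text{ for all }z\in\partial D\}.$$

For $h\in\Omega_{N'}$, the function $z\mapsto\Lambda(p(z),h)$ has $d$ zeros in $D$, and their symmetric functions are holomorphic in $h$. The disc is *stable* if, for every $N'$, these zeros coincide for $h$ near $0$. They then coincide on all of $\Omega_{N'}$. Discs of order one are stable.

If $p$ is stable and $h\in\Omega_{N'}$, then $z\mapsto(p(z),h)$ is a stable disc of the same order, which we call an *extension* of $p$. If $\Lambda(f)\ne0$, then $p|_tf$ is an extension of $p$ for all large $t$. To see this, join $0$ to $f$ by a path which avoids the zeros of $\Lambda$, and apply (5) uniformly along it.

We shall repeatedly use the following consequence of Cauchy's theorem.

**(H)** *If a function is meromorphic near $\bar D$ and is a uniform limit on $\partial D$ of functions holomorphic near $\bar D$, then it has no pole in $D$.*

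**Lemma 2.** *For each $k\ge1$, every stable disc $p$ has an extension on which $r_k$ has a pole.*

*Proof.* As $\phi_{p(0)}\ne0$, there is a smallest $j\ge1$ such that $r_j\circ p$ has a pole. By Lemma 1, choose a real $v$ with $M_{00}M_{kj}-M_{k0}M_{0j}\neq0$. By (5),

$$r_k(p|_tv)=\frac{\sum_l\mu_l^t\,r_l(p)M_{kl}}{\sum_l\mu_l^t\,r_l(p)M_{0l}}.$$

Let $G_t$ be this ratio with both sums restricted to $l<j$. It is holomorphic near $\bar D$ for large $t$. Uniformly on $\partial D$,

$$\mu_j^{-t}\big(r_k(p|_tv)-G_t\big)\longrightarrow\frac{M_{00}M_{kj}-M_{k0}M_{0j}}{M_{00}^2}\,r_j(p).$$

By (H), $r_k(p|_tv)$ has a pole for all large $t$. $\square$

**Lemma 3.** *Every stable disc has order one.*

*Proof.* Suppose that there are stable discs of some order $d\ge2$. In this proof, all discs are of this kind. For words $g,f$ at which $\Lambda\neq0$, group equal exponentials in

$$\sum_k\mu_k^tr_k(g)r_k(f)-\Big(1+\frac{\mu_1^t}{d}r_1(g)r_1(f)\Big)^d=\sum_\nu\nu^t\Delta_\nu(g,f).$$

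Here $\nu$ runs through the $\mu_k$ with $k\ge2$ and the $\mu_1^j$ with $2\le j\le d$. As there are infinitely many eigenvalues, some $\Delta_\nu$ is not identically zero. Fix the largest such $\nu$.

*Step 1: there is $k\ge2$ such that $r_1$ and $r_k$ have at most a simple pole on every disc.*

Take a disc $p$ and a word $f$ with $\Lambda(f)\ne0$. For large $t$, the function $\Lambda(p|_tf)/(\Lambda(p)\Lambda(f))$ has divisor $d[z_t]-d[0]$ on $\bar D$, for some $z_t\in D$. It is therefore the $d$-th power of a meromorphic function $T_t$ with divisor $[z_t]-[0]$. We choose the root which is close to $1$ on $\partial D$. Then, on $\partial D$,

$$T_t=1+\frac{\mu_1^t}{d}r_1(p)r_1(f)+\frac{\nu^t}{d}\Delta_\nu(p,f)+o(\nu^t). \tag{6}$$

The function $zT_t$ is holomorphic. Applying (H) twice, we find that $z\,r_1(p)$, and then $z\,\Delta_\nu(p,f)$, are holomorphic.

By Lemma 2, fix a disc $p$ with $r_1(p(z))\sim B/z$ and $B\ne0$. Suppose that $\nu=\mu_1^j$ with $2\le j\le d$. Then

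$$\Delta_\nu(g,f)=r_k(g)r_k(f)-\tbinom dj d^{-j}\,r_1(g)^jr_1(f)^j,$$

where the first term is present only if $\nu$ equals some $\mu_k$. The coefficient of $z^{-j}$ in $\Delta_\nu(p(z),f)$ vanishes for all $f$. So the first term is present, and $r_k$ is a constant multiple of $r_1^j$. Hence $\Delta_\nu(g,f)$ is a constant multiple of $r_1(g)^jr_1(f)^j$. The same coefficient shows that this constant is zero, against the choice of $\nu$.

Therefore $\nu=\mu_k$ for some $k\ge2$ and $\Delta_\nu(g,f)=r_k(g)r_k(f)$. This proves the claim.

*Step 2: a minor of $M(v)$ vanishes.*

Keep the same disc $p$. Let $n_l\in\mathbb N\cup\{\infty\}$ be the order of $c_l\circ p$ at $0$, so that $n_0=d$. Put $\eta=\max_l\mu_l\mu_1^{n_l}\ge\mu_1^d$, and let $I$ be the finite set where the maximum is attained. The $n_l$, $l\in I$, are distinct and at most $d$. For real $v$, (5) gives, locally uniformly in $\zeta$,

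$$\eta^{-t}c_i\big(p(\mu_1^t\zeta)|_tv\big)\longrightarrow Q_i(\zeta)=\sum_{l\in I}\kappa_lM_{il}(v)\zeta^{n_l},$$

where $\kappa_l\ne0$ is the leading Taylor coefficient of $c_l\circ p$.

Take $v$ large. By (6) and the maximum principle applied to $zT_t$, the zero $z_t$ of the disc $p|_tv$ satisfies

$$\mu_1^{-t}z_t\longrightarrow\zeta_*=-Br_1(v)/d\ne0.$$

At $z_t$, the function $c_0(p|_tv)$ vanishes to order $d$. By Step 1, $c_1(p|_tv)$ and $c_k(p|_tv)$ vanish there to order at least $d-1$. The limits $Q_0,Q_1,Q_k$ vanish at $\zeta_*$ at least to these orders.

By Lemma 1, $Q_0\neq0$. So $Q_0$ is a nonzero multiple of $(\zeta-\zeta_*)^d$, and $|I|=d+1\ge3$. The polynomials $Q_0,Q_1,Q_k$ have degree at most $d$ and are divisible by $(\zeta-\zeta_*)^{d-1}$, so they are linearly dependent. Hence the matrix $(M_{il}(v))$, with $i\in\{0,1,k\}$ and $l\in I$, has rank at most two for all large $v$. This contradicts Lemma 1. $\square$

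**Lemma 4.** *Any two simple zeros are joined, in some $\mathbb C^N$, by a path of zeros along which the gradient of $\Lambda$ does not vanish.*

*Proof.* Say that two zeros joined in this way are *linked*. Every simple zero is the zero of a disc of order one, and it is linked to the zero of each extension of this disc. Let $(p,D)$ and $(q,D')$ be discs of order one. We show that $p(0)$ is linked to $0|_sq(0)$ for all large $s$. The same statement with $p=q$ then proves the lemma.

Let $k\ge1$ be the first index with $c_k(q(0))\ne0$. By Lemma 2, after extending $p$ and shrinking $D$, we may assume that $c_k\circ p$ has no zero on $\bar D$. Put $G_t(z,\zeta)=\Lambda(p(z)|_tq(\zeta))$. By (5),

$$\mu_k^{-t}G_t(z,0)\longrightarrow c_k(p(z))c_k(q(0)).$$

So, for large $t$, $G_t$ has no zero on $\bar D\times\{0\}$.

Fix $\zeta_1\in D'\setminus\{0\}$. For large $t$, $p|_tq(\zeta_1)$ is an extension of $p$; let $z_1$ be its zero. Let $\mathscr C$ be the irreducible component of $\{G_t=0\}\subset\mathbb C^2$ through $(z_1,\zeta_1)$. If $\mathscr C$ missed $\partial D\times D'$, the projection of $\mathscr C\cap(D\times D')$ to $D'$ would be proper, hence onto. This would give a zero on $D\times\{0\}$. So $\mathscr C$ contains a point $(z_2,\zeta_2)\in\partial D\times D'$.

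Choose a compact path-connected set of words which contains $0$ and $p(\partial D)$ and on which $\Lambda\ne0$. For large $t$ and all $g$ in this set, the function $\zeta\mapsto\Lambda(g|_tq(\zeta))$ has exactly one zero in $D'$, and it is simple. Hence $p(z_2)|_tq(\zeta_2)$ is linked to the zero obtained for $g=0$. This zero is $0|_sq(0)$, with $s-t$ fixed.

Finally, the points of $\mathscr C$ where $\nabla G_t\ne0$ form a connected set, since they are the complement of a discrete set in an irreducible curve. This set contains $(z_1,\zeta_1)$ and $(z_2,\zeta_2)$. $\square$

### 5.2 Proof of Theorem 1 (i)

By Assumption 2, $\Lambda$ has finite order on $\mathbb C^2$. Suppose that it has no zero there. By Hadamard's theorem, it is the exponential of a polynomial on each line. By Marcinkiewicz's theorem, a characteristic function of this form is Gaussian (Lukacs, 1970, Section 7.3). So $(X_0,X_\delta)$ is Gaussian. Then $x-\mathbb EX_0$ is an eigenfunction of $P$, hence of $L$, and $b$ is affine. The relation $a\pi=2\int_{-\infty}^xb\pi$ shows that $a$ is constant, which is excluded.

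Thus discs exist. A disc of minimal order is stable, so simple zeros exist by Lemma 3.

Let $F\in\mathscr O$ vanish at the simple zeros. We show by induction on $d$ that $F\circ p$ vanishes to order at least $d$ for every disc $p$ of order $d$. The case $d=1$ is the hypothesis. If $d\ge2$, Lemma 3 gives $h_j\to0$ in some $\mathbb C^{N'}$ such that all zeros of $\Lambda(p(\cdot),h_j)$ in $D$ have multiplicity less than $d$. By induction, $F(p(\cdot),h_j)$ vanishes at these zeros with total multiplicity at least $d$. They tend to $0$, which gives the claim.

Hence $F/\Lambda$ is holomorphic on every line on which $\Lambda\not\equiv0$. Cauchy's formula on parallel lines shows that it is holomorphic on $\mathbb C^N$. So $\Lambda$ divides $F$.

Fix a simple zero. For large $N$, let $V_N$ be its connected component in the complex manifold $\{\Lambda=0,\ \nabla\Lambda\ne0\}\subset\mathbb C^N$. The sets $V_N$ increase, and by Lemma 4 they exhaust the simple zeros. If $\Lambda$ divides $FG$, then on each $V_N$ either $F$ or $G$ vanishes identically. One of them does so for infinitely many $N$, and it is then divisible by $\Lambda$. $\square$

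### 5.3 Proof of Theorem 1 (ii)

We mark the objects attached to $X'$ with a prime. Write $\Lambda'=\Lambda U$. Since $\Lambda'$ has zeros, $X'$ is nonlinear and $\Lambda'$ is prime. As $\Lambda$ is not a unit, $U$ is a unit. In particular, the two diffusions have the same discs. Write

$$\sum_l(\mu'_l)^tr'_l(g)r'_l(f)-\sum_k\mu_k^tr_k(g)r_k(f)=\sum_\nu\nu^t\Delta_\nu(g,f).$$

Suppose that some $\Delta_\nu$ is not identically zero, and take the largest such $\nu$. For any disc $p$ and any $f$ with $\Lambda(f)\neq0$, uniformly on $\partial D$,

$$\nu^{-t}\Big(\frac{U(p|_tf)}{U(p)U(f)}-1\Big)\longrightarrow\Delta_\nu(p,f).$$

By (H), the functions $\Delta_\nu(\cdot,f)$ have no pole on any disc.

Now $\Delta_\nu$ consists of at most two terms. If it involves two linearly independent functions $r_k$ and $r'_l$, both belong to the span of the $\Delta_\nu(\cdot,f)$. Otherwise $\Delta_\nu(g,f)$ is a nonzero multiple of $r_k(g)r_k(f)$ or of $r'_l(g)r'_l(f)$. In all cases, some $r_k$ or $r'_l$ of positive index has no pole on any disc. This contradicts Lemma 2.

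So $\lambda_k=\lambda'_k$ and $r_k(g)r_k(f)=r'_k(g)r'_k(f)$ for all $k$. For real $u,v$ and every real $s\ge0$,

$$\mathbb Ee^{uX_0+vX_s}=\Lambda(u)\Lambda(v)\sum_ke^{-\lambda_ks}r_k(u)r_k(v).$$

It follows that $\mathbb Ee^{uX'_0+vX'_s}=U(u)U(v)\,\mathbb Ee^{uX_0+vX_s}$. Taking $s=0$ gives $U(u+v)=U(u)U(v)$, so $U(u)=e^{cu}$. Thus $(X'_0,X'_s)$ has the law of $(X_0+c,X_s+c)$ for all $s$, and the two Markov processes are equivalent. $\square$

### 5.4 Proof of Theorem 1 (iii)

Each independent summand $Z$ of $\varepsilon$ has exponential moments. Since $\Lambda$ is prime, it is enough to treat the four types separately. In each case we assume that $\Lambda$ divides $\Lambda_Z$ and reach a contradiction.

#### 5.4.1 Type (a)

*Step 1: Gaussian decay.* Fix a real $v$ and set $g(z)=\Lambda(v,-z,z,v)$. This function is even, by reversibility. It has three further properties.

First, $g$ has order at most two. Let $\mathscr M$ and $\mathscr M^*$ be the terminal values of the martingale parts of $X$ and of its time reversal on $[0,\delta]$. Then $X_\delta-X_0=(\mathscr M-\mathscr M^*)/2$, which is the decomposition of Lyons and Zheng (1988). Hence $\mathbb Ee^{R(X_\delta-X_0)}\le e^{\sigma_0^2\delta R^2/2}$ for real $R$, and the Cauchy–Schwarz inequality gives the claim.

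Second, $g(R)\ge e^{cR^2}$ for some $c>0$ and all large $R$. Let $d\xi_t=\tau R\,dt+\sigma(\xi_t)dW_t$, with $\xi_0\sim\pi$ and $0<\tau<1$. By Girsanov's formula, the relative entropy of $\xi$ with respect to $X$ on $[0,3\delta]$ is

$$\frac12\,\mathbb E\int_0^{3\delta}\frac{(\tau R-b(\xi_t))^2}{a(\xi_t)}dt\le C(1+\tau^2R^2).$$

Jensen's inequality gives $\ln g(R)\ge\tau\delta R^2-C(1+R+\tau^2R^2)$, and we take $\tau$ small.

Third, $g$ has $o(R^2)$ zeros in $\{|z|\le R\}$. Indeed, it divides $\Lambda_Z(v,-z,z,v)$, whose modulus is at most $e^{o(|z|^2)}$, and Jensen's formula applies.

Write $g(z)=G(z^2)$. Then $G$ has order at most one, and the number of its zeros $s_j$ in $\{|s|\le R\}$ is $o(R)$. Hadamard's factorisation gives

$$|G(s)G(-s)|=|G(0)|^2\prod_j|1-s^2/s_j^2|\le e^{o(|s|)}.$$

With the lower bound on $g(R)$, we obtain $|g(iu)|\le Ce^{-cu^2/2}$ for real $u$.

Put $h_v=P(e^{v\,\cdot})$. Then $g(iu)=\langle e^{iux}h_v,P(e^{iux}h_v)\rangle$ in $L^2(\pi)$. As $0\le P\le1$, there are constants depending on $v$ such that

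$$\|P(e^{iux}h_v)\|\le Ce^{-cu^2}. \tag{7}$$

*Step 2: continuation of the eigenfunctions.* For $f\in L^2(\pi)$, the Fourier transform of $\pi h_vPf$ is $\int fP(e^{iux}h_v)d\pi$. By (7) and Fourier inversion, $\pi h_vPf$ extends to an entire function bounded by $C\|f\|e^{C|x|^2}$.

Let $Kf$ be the extension of $\pi Pf$, obtained for $v=0$. Then $\pi=K1$ and $\pi e_k=Ke_k/\mu_k$ are entire of finite order. Moreover, $Kf\cdot K(e^{v\,\cdot})/\pi$ is entire for all $f$ and all real $v$.

Let $x_0\in\mathbb C$ be a zero of $\pi$ of order $d$, and let $j$ be the smallest order of vanishing at $x_0$ among the functions $Kf$. The form $f\mapsto(Kf)^{(j)}(x_0)$ is continuous, and the real exponentials span a dense subspace of $L^2(\pi)$. So the order $j$ is attained by some $f=e^{v\,\cdot}$, and $2j\ge d$. Consequently,

$$\text{the pole of }e_k\text{ at }x_0\text{, if there is one, has order at most }d/2. \tag{8}$$

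In particular, every $\pi e_k'$ is entire.

*Step 3: the entire functions $U_k(x)=\int_{-\infty}^x\pi e_k$, $k\ge1$, have no common zero.* Put $Hf(x)=\int_{-\infty}^xKf$, so that $|Hf(x)|\le C\|f\|e^{C|x|^2}$. Suppose that $x_0$ is a common zero. Expanding $f$ in the basis $(e_k)$ gives

$$Hf(x_0)=H1(x_0)\int f\,d\pi. \tag{9}$$

Take $f_y=\mathbb 1_{[y,y+1]}/\pi([y,y+1])$. As $b$ has linear growth, $\|f_y\|\le e^{C(1+y^2)}$. For real $x$,

$$Hf_y(x)=\mathbb P\big(X_\delta\le x\mid X_0\in[y,y+1]\big).$$

Choose $C_0$ such that $b(x)\ge-C_0(1+x)$ for $x\ge0$, and put $\tau=e^{-C_0\delta}/4$. The process $e^{C_0t}(1+X_t)$ has a non-negative drift while $X_t\ge0$. To reach the level $\tau y$ before time $\delta$, for large $y$, its martingale part must therefore fall by $y/2$. Its bracket is bounded, so $0\le Hf_y\le e^{-cy^2}$ on $[-\tau y,\tau y]$.

On the circle $|x|=\tau y$ we have $|Hf_y|\le e^{Cy^2}$. In the half-disc containing $x_0$, the harmonic measure of the arc seen from $x_0$ tends to zero. Since $\ln|Hf_y|$ is subharmonic, $Hf_y(x_0)\to0$ as $y\to+\infty$. For real $x_0$ this is immediate. The same argument applied to $1-Hf_y$ gives $Hf_y(x_0)\to1$ as $y\to-\infty$. This contradicts (9).

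*Step 4: $X$ is an Ornstein–Uhlenbeck process.* If $f$ is meromorphic, non-constant and of finite order, the mean of $\ln^+|f'/f|$ on $\{|x|=R\}$ is $O(\ln R)$. This is Nevanlinna's lemma on the logarithmic derivative (Hayman, 1964, Chapter 2). Hence an entire function which is a product of such logarithmic derivatives is a polynomial.

By (4) with $j=0$, for each $k\ge1$,

$$\frac1a=-\frac{\pi e_k'}{2\lambda_kU_k}=-\frac1{2\lambda_k}\,\frac{e_k'}{e_k}\,\frac{U_k'}{U_k}. \tag{10}$$

By Steps 2 and 3, the first equality extends $1/a$ to an entire function. By the second, it is a polynomial. Being bounded on $\mathbb R$, it is constant.

Let $x_0$ be a zero of $\pi$ of order $d$, and choose $k$ with $U_k(x_0)\ne0$. By (10), $e_k'$ is a constant multiple of $U_k/\pi$, so it has a pole of order exactly $d$. A derivative has no residue, so $d\ge2$. By (8), $d-1\le d/2$. Thus $d=2$. Since $U_k'=\pi e_k$ vanishes at $x_0$, the absence of a residue means that $\pi'''(x_0)=0$.

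It follows that $\pi=\psi^2$, where $\psi$ is entire of finite order, its zeros are simple, and $\psi''$ vanishes at each of them. So $V=\psi''/\psi=(\psi''/\psi')(\psi'/\psi)$ is entire, hence a polynomial. On the real line,

$$V=b'/a+b^2/a^2,$$

which is $O(1+x^2)$ and tends to $+\infty$. So $V$ has degree two. Then $\psi$ is a square integrable eigenfunction of a harmonic oscillator with no real zero, and it is Gaussian. Hence $b=a\psi'/\psi$ is affine, which is a contradiction.

#### 5.4.2 Types (b) and (c)

For type (b), the Lévy–Khintchine formula holds on $\mathbb C^N$ (Sato, 1999, Theorem 25.17). So $\Lambda_Z$ has no zero.

For type (c), the remainders $\sum_{j>J}a_{kj}\eta_j$ tend to zero in $L^1$ and are conditional expectations of the $Z_k$. Their exponential moments are thus bounded, and their Laplace functionals tend to one. Every zero of $\Lambda_Z$ is therefore a zero of some factor $\mathbb E\exp(\eta_j\sum_ka_{kj}w_k)$. So the zeros lie in a countable union of affine hyperplanes.

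By Baire's theorem and connectedness, $V_N$ is an open subset of one of these hyperplanes, and $\Lambda$ vanishes on that hyperplane. For large $N$, $V_N$ contains a simple zero $w$ together with its conjugate. Then $\Lambda(\operatorname{Re}w)=0$, which is impossible.

#### 5.4.3 Type (d)

**Lemma 5.** *Let $A,A'\in\mathscr O$ with $A(0)=A'(0)=1$. Suppose that for some $t\ge1$, all words $g$ and all $v\in\mathbb C$,*

$$A(g|_tv)\,A'(g)\,A'(0|_tv)=A'(g|_tv)\,A(g)\,A(0|_tv), \tag{11}$$

*where the null word has the length of $g$. If $\Lambda$ divides $A$, then it divides $A'$.*

Identities of the form (11) are the starting point of Gassiat and Rousseau (2016) and Gassiat *et al.* (2020).

*Proof.* Suppose not. By part (i), there is a simple zero at which $A'\ne0$. Take a disc $p$ of order one through it, in a direction such that $A\circ p\not\equiv0$. For small $v$, let $z(v)$ be the zero of $\Lambda(p(\cdot)|_tv)$ in $D$. This holomorphic function is not identically zero, because

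$$\Lambda(p(0)|_tv)=\int e^{vx}P^t\phi_{p(0)}\,d\pi\not\equiv0.$$

For small $v\ne0$ and $g=p(z(v))$, the left side of (11) vanishes. None of the three factors on the right does. $\square$

If $Z$ is $q$-dependent, (11) holds with $A=\Lambda_Z$, $A'=1$ and $t=q+1$. So $\Lambda$ divides $1$, which is false. This ends the proof of Theorem 1. $\square$

### 5.5 Proofs of Theorems 2 and 3 and of Corollary 1

*Theorem 2.* We have $\Lambda_X\Lambda_\varepsilon=\Lambda_{X'}\Lambda_{\varepsilon'}$. If one of the diffusions, say $X$, is nonlinear, then $\Lambda_X$ divides $\Lambda_{X'}$ by Theorem 1 (i) and (iii). We conclude by (ii).

Otherwise both diffusions are Gaussian. For real $w$, both $\ln\Lambda_\varepsilon(Rw)$ and $\ln\Lambda_{\varepsilon'}(Rw)$ are $o(R^2)$. So $(X_0,X_\delta)$ and $(X'_0,X'_\delta)$ have the same covariance matrix. This matrix determines an Ornstein–Uhlenbeck process up to equivalence. $\square$

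*Theorem 3.* Take two representations of the same law. In each, gather the summands of type (d), and choose a common $q$. Let $A$ and $A'$ be the Laplace functionals of what remains.

For small imaginary arguments and $t=q+1$, the ratio $\Lambda_Y(g|_tv)/(\Lambda_Y(g)\Lambda_Y(0|_tv))$ is a well-defined ratio of characteristic functions. The $q$-dependent part cancels from it. This gives (11) for such arguments, and then everywhere by analytic continuation.

If $J\ge1$, Lemma 5 shows that $\Lambda_{X^1}$ divides $A'$. By Theorem 1, $X^1$ is equivalent to one of the diffusions of the second representation. Divide $A$ and $A'$ by the functionals of these two diffusions. Identity (11) is preserved. We repeat the argument, in either direction, until both lists are exhausted. $\square$

*Corollary 1.* Otherwise, there are distinct $\theta_j\to\theta$ in $S_m$ such that each $\Lambda_{\theta_j}$ divides $\Lambda_Y$. These primes do not divide one another, so all their finite products divide $\Lambda_Y$. Take a disc $p$ for $\Lambda_\theta$ with $\Lambda_Y\circ p\not\equiv0$. For large $j$, each $\Lambda_{\theta_j}\circ p$ has a zero in $D$. Then $\Lambda_Y\circ p$ has infinitely many zeros in $D$, counted with multiplicity, which is impossible. $\square$

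### 5.6 Proof of Theorem 4

Define $\gamma$ by (3), with $\Lambda_Y$ in place of $\hat\Lambda_n$. It is lower semicontinuous on each $S_m$, and $\gamma(\theta_0)=0$. If $\gamma(\theta)=0$, then $\Lambda_\theta$ divides $\Lambda_{\theta_0}\Lambda_\varepsilon$ by Theorem 1 (i). Theorem 1 and centring then give $\theta=\theta_0$. Moreover,

$$\sup_\theta|\gamma_n(\theta)-\gamma(\theta)|\le\xi_n:=\sum_{N\ge1}\min\Big(2^{-N},\ e^{-2^N}\sup_{B_N}|\hat\Lambda_n-\Lambda_Y|\Big).$$

By Lemma 1, $X$ is exponentially mixing, so $Y$ is ergodic. The ergodic theorem in $C(\bar B_N)$ gives $\xi_n\to0$ almost surely. For $m\ge m_0$ we have $\gamma(\hat\theta_m)\le2\xi_n$, and the first claim follows by compactness.

Under Assumption 7, $Y$ satisfies the same two conditions as $\varepsilon$, possibly with a smaller $\kappa>1$. If $\max_j|w_j|\le2N$, Hölder's inequality gives

$$\mathbb E\big|e^{\sum w_jY_j}\big|^4\le\mathbb Ee^{8N^2|Y_0|}\le e^{CN^C}.$$

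Davydov's inequality bounds a covariance by a constant times the square root of the mixing coefficient times the two $L^4$ norms (Doukhan, 1994). The bias of $\hat\Lambda_n(w)$ is at most $\min(1,N/n)|\Lambda_Y(w)|$. Together these give

$$\mathbb E|\hat\Lambda_n(w)-\Lambda_Y(w)|^2\le e^{CN^C}/n.$$

By Cauchy's formula, the supremum of the error on $B_N$ is at most $2^N$ times its mean on the torus of radius $2N$. Summing over $N$ by Minkowski's inequality,

$$\mathbb E\xi_n^2\le C/n. \tag{12}$$

Consider the event $\{\xi_n<\ln n/\sqrt n\}$, whose probability tends to one. On it, $\gamma_n(\hat\theta_{m_0})<\ln n/\sqrt n$, so $\hat m\le m_0$. For $m<m_0$, $\gamma$ is bounded away from zero on $S_m$. So $\hat m=m_0$ on this event when $n$ is large. $\square$

### 5.7 Proof of Theorem 5

Let $E(\vartheta)$ be the space of $u\in\mathbb R^\ell$ such that $u\cdot\nabla_\vartheta\Lambda_\vartheta$ vanishes at all simple zeros of $\Lambda_\vartheta$. Simple zeros move continuously with $\vartheta$, so $\dim E$ is upper semicontinuous. Thus $\Theta^*=\{\vartheta\in\Theta^\circ:E(\vartheta)=\{0\}\}$ is open.

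Suppose that a non-empty open subset of $\Theta^\circ$ misses $\Theta^*$. Near a point of this subset where $\dim E$ is minimal, $E$ is the kernel of a continuous matrix of constant rank. It therefore has a continuous non-vanishing section. Peano's theorem gives a $C^1$ curve $\vartheta(s)$, with nonzero velocity, along which $\partial_s\Lambda_{\vartheta(s)}$ vanishes at the simple zeros of $\Lambda_{\vartheta(s)}$.

Take a disc $p$ of order one for $\vartheta(0)$. Choose $s_0>0$ such that $\vartheta(s_0)\ne\vartheta(0)$ and no $\Lambda_{\vartheta(s)}\circ p$, $0\le s\le s_0$, vanishes on $\partial D$. For each large $N$ and small $h\in\mathbb C^N$, the unique zero in $D$ of $z\mapsto\Lambda_{\vartheta(s)}(p(z)+h)$ has derivative zero in $s$. So $\Lambda_{\vartheta(s_0)}$ vanishes on an open part of each manifold $V_N$ of $\Lambda_{\vartheta(0)}$, hence on all of it. By Theorem 1, $\vartheta(s_0)=\vartheta(0)$, a contradiction. So $\Theta^*$ is dense.

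Let $\vartheta_0\in\Theta^*$ and $u\ne0$. The prime $\Lambda_{\vartheta_0}$ divides neither $\Lambda_\varepsilon$ nor $u\cdot\nabla_\vartheta\Lambda_{\vartheta_0}$. Their product is therefore nonzero at some simple zero. Hence there are finitely many simple zeros $w_i$ such that the linear map

$$u\longmapsto\big(\Lambda_\varepsilon(w_i)\;u\cdot\nabla_\vartheta\Lambda_{\vartheta_0}(w_i)\big)_i$$

is injective. Let $w_i(\vartheta)$ be zeros of $\Lambda_\vartheta$ which tend to $w_i$ as $\vartheta\to\vartheta_0$. Then

$$\Lambda_Y(w_i(\vartheta))=\big[\Lambda_\varepsilon(\Lambda_{\vartheta_0}-\Lambda_\vartheta)\big](w_i(\vartheta))=-\Lambda_\varepsilon(w_i)\,(\vartheta-\vartheta_0)\cdot\nabla_\vartheta\Lambda_{\vartheta_0}(w_i)+o(|\vartheta-\vartheta_0|).$$

So $\gamma(\vartheta)\ge c|\vartheta-\vartheta_0|$ near $\vartheta_0$. By lower semicontinuity and compactness, this holds on all of $\Theta$ with a smaller $c$. Since $\gamma(\hat\vartheta)\le2\xi_n$, inequality (12) concludes the proof. $\square$

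## A Proof of Lemma 1

**(i)** We have $(a\pi)'=2b\pi$. Let $f$ be smooth with compact support in $(R,\infty)$ or in $(-\infty,-R)$, with $R$ large. Integration by parts gives

$$\int|b|f^2d\pi=\Big|\int aff'\,d\pi\Big|\le\sigma_0\|f\|\,\|\sigma f'\|.$$

As $|b|\to\infty$, the bottom of the spectrum of $-L$ outside $[-R,R]$ tends to infinity with $R$. So the spectrum is discrete. By Sturm–Liouville theory, the eigenvalues are simple and $e_k$ has $k$ zeros (Weidmann, 1987). The eigenfunctions of a compact symmetric Markov semigroup belong to all $L^s$, $1<s<\infty$ (Davies, 1989, Theorem 1.6.3).

The two sides of (4) have the same derivative. The right side tends to zero at $+\infty$, and the left side is integrable on $\mathbb R$. So they are equal.

**(ii)** Consider the minor with rows $j_1<\dots<j_d$ and columns $k_1<\dots<k_d$. Let $x_0$ exceed all zeros of the eigenfunctions involved.

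A non-trivial combination $g$ of $i$ of these eigenfunctions has at most $i-1$ zeros in $(x_0,\infty)$. This is clear for $i=1$. Suppose that $g$ has $i\geq2$ nonzero coefficients and $i$ zeros, and let $e_j$ appear in $g$. By Rolle's theorem, $(g/e_j)'$ has $i-1$ zeros. By (4), so has $\int_x^\infty e_j\,(L+\lambda_j)g\,d\pi$, which also vanishes at $+\infty$. Hence $(L+\lambda_j)g$, a non-trivial combination of $i-1$ eigenfunctions, has $i-1$ zeros. The claim follows by induction.

Let $A(x)=\det(e_{j_i}(x_l))$ and $B(x)=\det(e_{k_i}(x_l))$. By the claim, $AB$ has a constant sign on $(x_0,\infty)^d$ and vanishes there only on the diagonals. Andréief's identity states that $d!$ times the minor equals

$$\int_{\mathbb R^d}A(x)B(x)\,e^{v\sum x_l}\,\pi^{\otimes d}(dx).$$

Let $I_0(v)>0$ be the absolute value of the part of this integral over $(x_0,\infty)^d$.

Fix $1\le i\le d$ and write the variable as $(y,x)\in\mathbb R^i\times(x_0,\infty)^{d-i}$. Let $\omega(x)$ and $\omega'(x)$ be the exterior products of the last $d-i$ columns of the two matrices, and set

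$$I_i(v)=\int|\omega(x)|\,|\omega'(x)|\,e^{v\sum x_l}\,\pi^{\otimes(d-i)}(dx),$$

with $I_d=1$. By Hadamard's inequality, for $v>0$ the region where exactly $i$ coordinates are at most $x_0$ contributes at most $Ce^{vix_0}I_i(v)$ in absolute value.

On the other hand, there is $c>0$ such that, for all $x$,

$$\int_{[x_0+1,x_0+2]^i}|A(y,x)B(y,x)|\,\pi^{\otimes i}(dy)\ge c\,|\omega(x)|\,|\omega'(x)|.$$

Indeed, replace $\omega$ and $\omega'$ by arbitrary decomposable multivectors of norm one. By the claim, a column lies in a given proper subspace for only finitely many values of its argument in $(x_0,\infty)$. So the integrand is positive almost everywhere. The integral is continuous on the compact set of such pairs of multivectors, hence bounded below.

Therefore $I_0(v)\ge ce^{vi(x_0+1)}I_i(v)$. All the other regions contribute $O(e^{-v})I_0(v)$, and the minor is nonzero for large $v$. $\square$
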